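# Counting the Polynomial Constraints on Arbitrary Sets of Interventional Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal Bayesian network whose hidden variables have finitely many states can impose polynomial constraints beyond the c-component identities. We show that the number of these constraints is governed by a combinatorial count, for every semi-Markovian graph and every set of experiments. The count compares a set of identified probabilities with the number of parameters that can reach it across cuts of hidden variables. It is at most the number of independent additional constraints, and at least the number that remain when the hidden state spaces are enlarged by an explicit factor. The factor is polynomial in the size of the network when the observed state spaces are large, and a variant has a polynomial factor for binary variables under all interventions. We give two applications: a bound, with optimal exponent, on how much data an additional constraint requires, and a greedy procedure that detects such constraints without implicitization.

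## 1 Introduction

A causal Bayesian network (BN) predicts the outcome of every experiment that fixes some of its variables [Pearl, 2000]. The predictions share parameters, so they satisfy polynomial equations, and data that violate one of these equations refute the network. Before testing a network on a given collection of experiments, one would like to know whether there are any such equations, and how many.

One family of equations comes from the c-component identities of [Tian and Pearl, 2002]. [Evans, 2018] proved that this family is complete for the non-experimental distribution when the hidden state spaces are unrestricted. Bounding the state spaces creates additional constraints [Garcia *et al.*, 2005, Zjawin *et al.*, 2021]. Their number can be computed for one model at a time from a Jacobian matrix [Geiger *et al.*, 1996], and decomposition results are known for trees [Zhang and Kočka, 2004]. For the related tensor network varieties, [Bernardi *et al.*, 2023] give upper bounds on the dimension and name general lower bounds as a challenge.

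[Kang and Tian, 2007] introduced the problem for interventional distributions. They described the constraints for several special sets of experiments, and left arbitrary sets open even without hidden variables. [Duarte and Solus, 2020] later treated soft interventions in fully observed networks. With hidden variables, the problem for arbitrary sets contains that of deciding which entries of a low-rank matrix are algebraically independent [Király *et al.*, 2015]. For matrices, counting gives the answer up to a constant factor in the rank, by vertex-removal arguments such as those in [Gross and Sullivant, 2018].

In this paper, we prove a counting theorem, in the spirit of [Laman, 1970], for all semi-Markovian networks and all sets of experiments. Let $c(k)$ be the number of independent additional constraints when the hidden variables have $k=(k_1,\ldots,k_m)$ states. We define a combinatorial quantity $\delta(k)$ and show that

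$$c(Ck)\le\delta(k)\le c(k)$$

for an explicit $C$ that depends neither on $k$ nor on the experiments. Thus constraints that counting does not explain are removed by adding $\log_2 C$ bits to each hidden variable. There are two obstacles.

(i) *Irregular designs.* The rank of a tensor network with all entries available can be compared with a single minimum cut [Cui *et al.*, 2016]. In an arbitrary design, different probabilities meet different bottlenecks, and exponentially many cuts must be handled at once.

(ii) *Exactness.* To rule out even one constraint we need the exact rank of a Jacobian matrix, not a fraction of it.

For (i), we fill the network with random quadratic phases over a finite field. Expanding a second moment over cuts is an idea from random tensor networks [Hayden *et al.*, 2016, Nezami and Walter, 2020]. We add a packing argument and a truncation that keeps the loss polynomial. For (ii), we add up degenerations of tangent spaces, an idea used for secant varieties by [Draisma, 2008].

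## 2 Preliminaries and Problem Statement

### 2.1 Causal Bayesian Networks and Interventions

Let $G$ be a directed acyclic graph with observed variables $V=\{V_1,\ldots,V_n\}$ and hidden variables $U_1,\ldots,U_m$, where $m\ge1$. The hidden variables are independent and have no parents. $V_i$ takes the values $1,\ldots,d_i$ with $d_i\ge2$, and $U_j$ has $k_j$ states. We identify variables with their indices and write $k(F)=\prod_{j\in F}k_j$.

For $S\subseteq V$, let $pa(S)$ be the set of observed parents of members of $S$. The *sinks* of $S$ are the members of $S\setminus pa(S)$. Join two members of $S$ when they have a common hidden parent. The resulting components are the *c-components* of $S$, and $S$ is *connected* if it has exactly one. A variable is *inner* if it has a child in its own c-component of $V$.

The model parameters form *tables*, which are functions of hidden variables. There is a table $q^i_{v_ipa_i}(u^i)=P(v_i|pa_i,u^i)$ for each $i$, $v_i$ and $pa_i$, where $u^i$ denotes the values of the hidden parents of $V_i$. There is also a table $r^j(u_j)=P(u_j)$ for each $j$. They satisfy $\sum_{v_i}q^i_{v_ipa_i}=1$ and $\sum_{u_j}r^j(u_j)=1$. Put

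$$Q[S](v)=\sum_u\prod_{i\in S}q^i_{v_ipa_i}(u^i)\prod_j r^j(u_j).\tag{1}$$

The experiment that fixes $T\subsetneq V$ to $t$ has the distribution $P_t(v)=Q[V\setminus T](v)$, for $v$ consistent with $t$.

Let $\boldsymbol P$ be any nonempty set of experiments $(T,t)$. It may contain some values of a treatment and omit others, and $T=\emptyset$ is allowed. Let $\boldsymbol P_*$ be the set of all experiments.

### 2.2 Ideals, Dimension and Rank

Let $J_{\boldsymbol P}$ contain one indeterminate for each probability $P_t(v)$ of an experiment in $\boldsymbol P$. We write $p[S](v)$ for the indeterminate that corresponds to $Q[S](v)$, and set $p[\emptyset]=1$. Substituting (1) defines a ring homomorphism $\Psi_k$ on $\mathbb R[J_{\boldsymbol P}]$. Its kernel is the prime ideal of all polynomial constraints. Let $D(k)$ be the dimension of this ideal. It is nondecreasing in $k$, since new states can be given probability zero.

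The *rank* of a family of polynomials is the largest rank of its Jacobian matrix at a complex point. It is attained at generic points and equals the transcendence degree of the family. It cannot increase under a polynomial substitution or a coefficientwise limit. If the variables are given weights, the *leading form* of a polynomial is its part of highest weight. Rescaling the variables and taking a limit shows that the rank of a family is at least the rank of its leading forms.

### 2.3 Known Constraints

Let $I_*\subseteq\mathbb R[J_{\boldsymbol P_*}]$ be the ideal generated by the identities of [Tian and Pearl, 2002], both of which follow directly from (1):

$$p[S](v)=\prod_{H\text{ a c-component of }S}p[H](v),\tag{2}$$

$$p[S\setminus i](v)=\sum_{v_i}p[S](v)\qquad(i\text{ a sink of }S).\tag{3}$$

In (3), the value of $V_i$ on the left is arbitrary. The ideal $I_{\boldsymbol P}=I_*\cap\mathbb R[J_{\boldsymbol P}]$ consists of all consequences of these identities for $\boldsymbol P$. It is contained in every $\ker(\Psi_k)$.

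If $i\notin S\cup pa(S)$, then $i$ is a sink of $S\cup\{i\}$. So by (3), $p[S](v)$ depends only on $v_{S\cup pa(S)}$ modulo $I_*$.

A set is *reachable* from $T$ if it can be obtained from $V\setminus T$ by repeatedly deleting a sink or passing to a c-component. A *term* of $\boldsymbol P$ is a pair $e=(S,v_{S\cup pa(S)})$ such that $S$ is connected and, for some $(T,t)\in\boldsymbol P$, $S$ is reachable from $T$ and $v$ is consistent with $t$. We write $p_e=p[S](v)$ and $Q_e=Q[S](v)$.

The terms with the same $S$ and $v_{pa(S)}$ form a *group*. A group contains every combination of values of the sinks of $S$. A set of terms is *reduced* if, in each group, it omits some value of each sink. For a sink $i$ that is not inner, we require the omitted value to be $d_i$. A *basis* is a maximal reduced set. Every basis has

$$N=\sum_{\text{groups}}\ \prod_{\text{sinks }i}(d_i-1)$$

elements. For the non-experimental distribution, these are the coordinates of [Evans and Richardson, 2019].

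**Lemma 1** *Let $E$ be a basis.*

*(i) Modulo $I_*$, every element of $J_{\boldsymbol P}$ is a polynomial in the $p_e$, $e\in E$.*

*(ii) $D(k)$ is the rank of $\{Q_e:e\in E\}$.*

*Proof.* Fix $(T,t)\in\boldsymbol P$ and consider reachable $S$ and consistent $v$. We express $p[S](v)$ by induction on $|S|$, and then on the number of sinks that take their omitted value. If $S$ is not connected, use (2). If a sink takes its omitted value, solve (3) for $p[S](v)$. This proves (i).

For (ii), it remains to show that each such $Q[S](v)$ is a rational function of $P_t$. Deleting a sink is a summation. Let $H$ be a c-component of $S$, order $S$ as $i_1,i_2,\ldots$ with parents first, and put $S_l=\{i_1,\ldots,i_l\}$. Each $Q[S_l]$ is obtained from $Q[S]$ by deleting sinks. Since $Q[S_l]=Q[S_l\cap H]\,Q[S_l\setminus H]$, we have

$$Q[H]=\prod_{l:\ i_l\in H}Q[S_l]/Q[S_{l-1}].\qquad∎$$

### 2.4 Problem

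Our goal is to determine

$$c(k)=N-D(k).$$

Corollary 1 will show that $I_{\boldsymbol P}$ is prime of dimension $N$. So $c(k)$ is the number of independent constraints in addition to those implied by (2) and (3).

## 3 Counting Parameters across Cuts

### 3.1 Cuts

The *scope* $U(\alpha)$ of a table $\alpha$ is the set of hidden variables on which it depends. For a set $B$ of tables, $U(B)$ is the union of their scopes. We identify a term $(S,v)$ with the set consisting of the tables $q^i_{v_ipa_i}$, $i\in S$, and the tables $r^j$ of the hidden parents of $S$.

Let $\alpha\in e$ and let $F$ be a set of hidden variables. Define $e[\alpha,F]$ as the set of tables of $e$ that can be reached from $\alpha$ by steps between tables of $e$ that share a hidden variable outside $F$. In particular, $e[\alpha,\emptyset]=e$.

A *cut at $\alpha$* is a pair $(B,F)$. It *catches* the terms $e\ni\alpha$ with $e[\alpha,F]=B$, and its *cost* is $k(F)$. For a set $E$ of terms, let $\tau_k(E,\alpha)$ be the least total cost of a family of cuts at $\alpha$ that catches all terms of $E$ containing $\alpha$. Put

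$$\tau_k(E)=\sum_\alpha\tau_k(E,\alpha),\qquad \delta(k)=\max_{E\text{ reduced}}\big(|E|-\tau_k(E)\big).\tag{4}$$

The function $\tau_k$ is monotone and subadditive in $E$. The cut $(\{\alpha\},U(\alpha))$ catches every term containing $\alpha$, and its cost is the number of entries of $\alpha$. Hence $\tau_k$ refines the ordinary count of parameters.

For example, consider binary outcomes $Y_1\leftarrow U_1\to Y_2\leftarrow U_2\to Y_3$ with treatments $X_i\to Y_i$. Suppose the experiments fix $(x_1,x_2,x_3)$ to the elements of a set $\Gamma$, whose projections are $\Gamma_{12}$ and $\Gamma_3$. Let $E$ consist of the $|\Gamma|$ terms with $Y_1=Y_2=Y_3=1$. Using only cuts with $F=\{U_2\}$ gives

$$\tau_k(E)\le(3|\Gamma_{12}|+|\Gamma_3|+1)\,k_2 .$$

This can be less than $|\Gamma|$ however large $k_1$ is, and so however many parameters the model has.

### 3.2 The Counting Theorem

Let

$$\Lambda=\ln(d_1\cdots d_n),\qquad \kappa=\prod_{i\text{ inner}}\frac{d_i}{d_i-1}.$$

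All implied constants in the following two theorems are absolute.

**Theorem 1** *There is an integer $C=O(\kappa\, m^6(n+m)\Lambda^2)$ such that, for every $\boldsymbol P$ and every $k$,*

$$c(Ck)\le\delta(k)\le c(k).\tag{5}$$

We have $\kappa<3$ if every inner variable has more than $n$ values. We have $\kappa=1$ if no c-component contains a directed edge, which is the class in Proposition 4 of [Kang and Tian, 2007]. In all cases $\kappa\le2^n$, so for a fixed graph $C$ is polylogarithmic in the observed state space sizes.

A variant of the count avoids $\kappa$. Let $E_0$ be the basis that omits the value $d_i$ of every sink. For $e\in E_0$, define the *folded term* $\bar e$ by replacing each table $q^i_{d_ipa_i}$ in $e$ with $q^i_{1pa_i}$. The map $e\mapsto\bar e$ is injective, because $\bar e$ still records $S$, $v_{pa(S)}$ and the values of the sinks. Let $\bar\delta(k)$ be the maximum of $|E|-\tau_k(E)$ over all sets $E$ of folded terms.

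**Theorem 2** *There is an integer $\bar C=O(m^6(n+m)\Lambda)$ such that $c(\bar Ck)\le\bar\delta(k)$ for every $\boldsymbol P$ and every $k$. If the observed variables are binary and $\boldsymbol P=\boldsymbol P_*$, then also $\bar\delta(k)\le c(k)$.*

**Corollary 1** *$I_{\boldsymbol P}$ is a prime ideal of dimension $N$, and $\ker(\Psi_k)=I_{\boldsymbol P}$ if and only if $c(k)=0$.*

*Proof.* Suppose all $k_j\ge N$. A cut with $F\neq\emptyset$ costs at least $N$, and a cut with $F=\emptyset$ catches at most one term. So $\delta(k)=0$, and by Theorem 1, $c(k)=0$ for all large $k$.

Apply this to $\boldsymbol P_*$. The $Q_e$ of a basis are algebraically independent, so Lemma 1(i) shows that the kernel is $I_*$. Intersecting with $\mathbb R[J_{\boldsymbol P}]$ gives $\ker(\Psi_k)=I_{\boldsymbol P}$ for large $k$. Hence $I_{\boldsymbol P}$ is prime of dimension $N$, and any prime that strictly contains it has smaller dimension. ∎

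### 3.3 Tables without Normalization

We first let the entries of each table $\alpha$ be free variables $a_\alpha(u)$. For a term or folded term $e$, put

$$f_e=\sum_{u_{U(e)}}\prod_{\alpha\in e}a_\alpha(u).\tag{6}$$

For a term, substituting the model parameters turns $f_e$ into $Q_e$. Let $\mathrm{rk}_k(E)$ be the rank of $\{f_e:e\in E\}$. It is nondecreasing in $k$, since tables can be padded with zeros. The next three lemmas hold both for terms and for folded terms.

**Lemma 2** $\mathrm{rk}_k(E)\le\tau_k(E)$.

*Proof.* Let $(B,F)$ be a cut at $\alpha$ that catches $e$, and put $F'=F\cap U(B)$. The tables in $B$ and those in $e\setminus B$ share only variables in $F'$. Thus

$$f_e=\sum_{u_{F'}}g(u_{F'})\,g'_e(u_{F'}),\qquad g=\sum_{u_{U(B)\setminus F}}\prod_{\beta\in B}a_\beta,$$

where $g'_e$ does not involve $a_\alpha$. The gradient of $f_e$ with respect to $a_\alpha$ lies in the span of the gradients of the $g(u_{F'})$. This span depends only on the cut and has dimension at most $k(F)$. So the Jacobian columns that belong to $\alpha$ have rank at most $\tau_k(E,\alpha)$. Now sum over $\alpha$. ∎

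A set $Z$ of terms containing $\alpha$ is a *packing at $\alpha$* if each cut $(B,F)$ at $\alpha$ catches at most $m^{|F|}k(F)$ of its members.

**Lemma 3** *If $Z$ is a maximal packing at $\alpha$ contained in $E$, then $\tau_k(E,\alpha)\le3|Z|$.*

*Proof.* Call a cut *full* if it catches exactly $m^{|F|}k(F)$ members of $Z$. Every $e\in Z$ is caught by the full cut $(e,\emptyset)$. By maximality, every other term of $E$ containing $\alpha$ is also caught by a full cut. For each $F$, a member of $Z$ is caught by exactly one cut $(B,F)$. So the full cuts have total cost at most

$$|Z|\sum_Fm^{-|F|}=|Z|(1+1/m)^m\le3|Z|.\qquad∎$$

The main step is an approximate converse of Lemma 2.

**Lemma 4** *Let $C_0=1024\,m^6$. Then, for every $E$,*

$$\mathrm{rk}_{C_0k}(E)\ge\frac{\tau_k(E)}{36(n+m)}.$$

The proof is given in the Appendix.

### 3.4 Proof of Theorems 1 and 2

**Lower bounds on $c(k)$.** Extend a reduced set $E$ to a basis. Lemmas 1 and 2 give $D(k)\le\tau_k(E)+N-|E|$. Hence $\delta(k)\le c(k)$.

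For binary variables, substitute $q^i_{2pa_i}=1-q^i_{1pa_i}$ in (1), expand, and factor over c-components. Every $Q[S](v)$ becomes a polynomial in the $f_{\bar e}$, evaluated at the model parameters, where $\bar e$ ranges over the $N$ folded terms of $\boldsymbol P_*$. Lemma 2 then gives $\bar\delta(k)\le c(k)$ for $\boldsymbol P=\boldsymbol P_*$.

The upper bounds take four steps.

**Step 1: centered tables.** Call tables *centered* if $\sum_{v_i}a^i_{v_ipa_i}=0$ for all $i$ and $pa_i$. The tables that stand for the $r^j$ are unrestricted.

Let $\mathcal V$ be the complex vector space spanned by the terms, modulo the relations that the sum over the values of any one sink is zero. It is the direct sum of spaces $\mathcal V_g$, one for each group $g$. Every basis in the sense of Section 2.3 is a basis of $\mathcal V$. On centered tables, (6) extends linearly to polynomials $f_\ell$, $\ell\in\mathcal V$. At a centered point $a$, let

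$$\mathcal K(a)=\{\ell\in\mathcal V: df_\ell(a)=0\},$$

where the differential is taken within the centered tables. Let $\Delta(K)$ be the minimum of $\dim\mathcal K(a)$ when the hidden state space sizes are $K$. We claim that

$$c(K+1)\le\Delta(K),\tag{7}$$

where $K+1$ adds one state to each hidden variable.

Let $r^j$ be free on the first $K_j$ states. Put $q^i_{v_ipa_i}=1/d_i+\lambda a^i_{v_ipa_i}$, where $a$ is centered and is extended by zero to the added states. For a term $e$ with set $S$, we have $\lambda^{-|S|}Q_e\to f_e$ as $\lambda\to\infty$. So $D(K+1)\ge N-\Delta(K)$, which is (7).

**Step 2: adding two networks.** Let $a$ and $a'$ be centered tables for the sizes $K$ and $K'$. Split $K_j+K'_j$ states into two blocks. Define a table of $a\oplus a'$ to agree with $a$ when all its arguments are in the first block, to agree with $a'$ when all are in the second, and to vanish otherwise. Tables with empty scope are simply added. Since terms are connected,

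$$f_e(a\oplus a')=f_e(a)+f_e(a').$$

It follows that $\mathcal K(a\oplus a')\subseteq\mathcal K(a)\cap\mathcal K(a')$.

Choose $a'$ with $\dim\mathcal K(a')=\Delta(K')$. Multiply each of its tables with indices $(i,v_i,pa_i)$ by $\lambda^{w(i,pa_i)}$, where the $w(i,pa_i)$ are distinct powers of two. The result $a'_\lambda$ is centered. The scaling multiplies the polynomials of group $g$ by $\lambda^{w(g)}$, and distinct groups have distinct exponents. So $\mathcal K(a'_\lambda)$ is obtained from $\mathcal K(a')$ by multiplying the component in $\mathcal V_g$ by $\lambda^{-w(g)}$.

As $\lambda\to\infty$, these subspaces converge to a subspace that is invariant under the scaling. It therefore has the form

$$\mathcal K=\bigoplus_g\mathcal K_g,\qquad \mathcal K_g\subseteq\mathcal V_g,\qquad\dim\mathcal K=\Delta(K').$$

For fixed $a$ and large $\lambda$, we have $\dim(\mathcal K(a)\cap\mathcal K(a'_\lambda))\le\dim(\mathcal K(a)\cap\mathcal K)$. Taking $a$ generic gives

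$$\Delta(K+K')\le\Delta(K')-\rho,\tag{8}$$

where $\rho$ is the rank of $\{f_\ell:\ell\in\mathcal K\}$ on centered tables of sizes $K$.

**Step 3: a lower bound on $\rho$.** Take $K=C_0k$. Give the tables distinct powers of two as weights, so that distinct sets of tables have distinct total weights. Do this so that $a^i_{1pa_i}$ is the heaviest among the tables with the same $i$ and $pa_i$.

*For Theorem 2*, use the tables with $v_i\ne d_i$, together with those for the $r^j$, as free coordinates on the centered tables. For $e\in E_0$, the leading form of $f_e$ is $\pm f_{\bar e}$. Order $E_0$ by the weight of $\bar e$ and choose a basis of $\mathcal K$ in echelon form. Its leading forms are nonzero multiples of the $f_{\bar e}$ for a set $E$ of $\dim\mathcal K$ distinct folded terms. Since $\tau_k(E)\ge|E|-\bar\delta(k)$, Lemma 4 gives

$$\rho\ge\frac{\Delta(K')-\bar\delta(k)}{36(n+m)}.\tag{9}$$

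*For Theorem 1*, we use several coordinate systems. Draw an assignment $z$ with $z_i$ independent and uniform for inner $i$, and $z_i=d_i$ otherwise. For fixed $v$, the probability that $z_i\ne v_i$ for all inner $i$ is $1/\kappa$. By the union bound, there is a list of $\chi=\lfloor\kappa\Lambda\rfloor+1$ assignments that contains such a $z$ for every $v$.

The non-sinks of a connected set are inner. So to each group $g$ we can attach a $z$ from the list that differs from $v$ at all non-sinks of $S$. The terms of $g$ whose sink values also differ from $z$ form a basis of $\mathcal V_g$. Put $\mathcal K_g$ in echelon form with respect to this basis, ordered by weight, and let $E_g$ be the set of leading terms.

The set $E=\bigcup_gE_g$ is reduced and has $\Delta(K')$ elements. Hence $\tau_k(E)\ge\Delta(K')-\delta(k)$. By subadditivity, there is a $z$ such that the union $E^z$ of the $E_g$ attached to $z$ satisfies $\tau_k(E^z)\ge\tau_k(E)/\chi$.

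The tables with $v_i\ne z_i$, together with those for the $r^j$, are free coordinates on the centered tables. The bases chosen for the groups attached to $z$ involve no other tables. In these coordinates, the echelon vectors of those groups have the leading forms $f_e$, $e\in E^z$, up to nonzero scalars. Lemma 4 gives

$$\rho\ge\frac{\Delta(K')-\delta(k)}{36(n+m)\chi}.\tag{10}$$

**Step 4: iteration.** Let $L=36(n+m)\chi$. By (8) and (10) with $K'=sK$,

$$\Delta((s+1)K)-\delta(k)\le(1-1/L)\big(\Delta(sK)-\delta(k)\big).$$

Also $\Delta(K)\le N\le2^nd_1\cdots d_n\le\exp(2\Lambda)$. For $s=\lceil2L\Lambda\rceil+2$, the integer $\Delta(sK)-\delta(k)$ is therefore less than one. By (7) and monotonicity, $c(Ck)\le\delta(k)$ with $C=sC_0+1$. This proves Theorem 1. Using (9) and $L=36(n+m)$ proves Theorem 2. ∎

## 4 Applications to the Testing of Causal Models

### 4.1 How Much Data an Additional Constraint Needs

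[Rosset *et al.*, 2018] showed that, in networks with independent hidden sources, a number of states linear in the number of recorded probabilities suffices to reproduce every compatible distribution. For equality constraints, far fewer states suffice, whatever the graph and the design.

**Theorem 3** *Let $b\ge2$. If every hidden variable has at most $b$ children and at least $\bar C\lceil N^{1-1/b}\rceil$ states, then $\ker(\Psi_k)=I_{\boldsymbol P}$.*

*Proof.* By Theorem 2 and Corollary 1, it suffices to show that $\bar\delta(k)=0$ when all $k_j$ equal $k_0=\lceil N^{1-1/b}\rceil$. Suppose a set $E$ of folded terms has $\tau_k(E)<|E|\le N$, and fix optimal families of cuts. No cut has $|F|\ge2$, since $k_0^2\ge N$. Let $x_0$ and $x_1$ be the numbers of cuts with $|F|=0$ and $|F|=1$. Then $\tau_k(E)=x_0+x_1k_0$. This gives $x_1<N^{1/b}$, and so $x_1^b\le x_1k_0$.

At most $x_0$ terms are caught by a cut with $F=\emptyset$. Let $e$ be any other term of $E$. At each $\alpha\in e$ it is caught by a cut $(B_\alpha,\{j_\alpha\})$. We claim that at most $b$ of the sets $B_\alpha\subseteq e$ cover all $q$-tables of $e$.

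Choose $\alpha$ with $|B_\alpha|$ largest, and put $j=j_\alpha$. We may assume $B_\alpha\ne e$. Deleting the variable $j$ splits $e$ into connected pieces, one of which is $B_\alpha$. Every piece contains a table with $j$ in its scope, so there are at most $b$ pieces other than $\{r^j\}$. Choose such a table $\beta$ in each piece other than $B_\alpha$.

If $j_\beta=j$ for all these $\beta$, then the pieces are $B_\alpha$ and the sets $B_\beta$, and the claim holds. Otherwise take $\beta$ with $j_\beta\ne j$. The variable $j_\beta$ occurs in at most one piece, and $B_\beta$ contains $\beta$ and every piece in which $j_\beta$ does not occur. By the choice of $\alpha$, it must occur in $B_\alpha$. Then $e=B_\alpha\cup B_\beta$, which proves the claim.

A term is determined by its $q$-tables. Hence $|E|\le x_0+x_1^b\le\tau_k(E)$, a contradiction. ∎

Note that $N\le|J_{\boldsymbol P}|$. When each confounder has two children, an equality test of the hypothesis that confounders have at most $k_0$ states therefore needs a design that records at least about $(k_0/\bar C)^2$ probabilities.

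The exponent is optimal for every $b$. Consider $X_i\to Y_i\leftarrow U_1$ for $i=1,\ldots,b$, where $Y_i$ is binary and $X_i$ has $w$ values. Let $\boldsymbol P$ contain the $w^b$ experiments that fix all the $X_i$. Then $N=(w+1)^b-1$. The $w^b$ terms with $Y_1=\cdots=Y_b=1$ use $bw+1$ tables, so Theorem 1 gives

$$c(k)\ge w^b-(bw+1)k_1.$$

For fixed $b$, additional constraints persist up to $k_1$ of order $N^{1-1/b}$.

### 4.2 Detecting Constraints without Implicitization

It is not necessary to search over all the sets and cuts in (4). Let $E^+$ be the union of all reduced sets of terms, so that $|E^+|\le2^n|J_{\boldsymbol P}|$. The procedure in Figure 1 is deterministic and runs in time polynomial in $|J_{\boldsymbol P}|$, $2^{n+m}$ and the $\log k_j$.

```
procedure Peel(G, P, k)
INPUT:  a causal BN G, a set of experiments P, hidden sizes k
OUTPUT: a set of terms
E ← E⁺
While E is not empty
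    For each table α, greedily choose a maximal packing Z_α ⊆ E at α
    Z ← the union of the Z_α
    If |Z| < |E| / (3κ(n+m)) then return E
    E ← E \ Z
Return the empty set
```

Figure 1: A Procedure for Detecting Additional Constraints

**Proposition 1** *Let $s=\lfloor3\kappa(n+m)\ln|E^+|\rfloor+1$. If* **Peel** *returns a nonempty set, then $c(k)>0$. If it returns the empty set, then $c(Csmk)=0$.*

*Proof.* Suppose it returns $E\ne\emptyset$. A term has at most $n+m$ tables, so Lemma 3 gives $\tau_k(E)\le3(n+m)|Z|<|E|/\kappa$. Draw $z$ as in Step 3, and keep the terms of $E$ with $v_i\ne z_i$ for all $i\in S$. The result is reduced, and its expected size is at least $|E|/\kappa$. Hence $\delta(k)>0$, and Theorem 1 applies.

Otherwise all terms are removed within $s$ rounds. Assign each term to a table whose packing removed it. A cut $(B,F)$ at $\alpha$ catches at most $s\,m^{|F|}k(F)$ terms assigned to $\alpha$, and at most one if $F=\emptyset$. This is at most its cost for the sizes $smk$. So $\tau_{smk}(E)\ge|E|$ for every $E\subseteq E^+$. Hence $\delta(smk)=0$, and Theorem 1 applies again. ∎

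## 5 Conclusion and Future Work

We have determined the number of independent polynomial constraints on an arbitrary set of interventional distributions, up to a rescaling of the hidden state spaces. Up to that rescaling, the constraints beyond the c-component identities are accounted for by sets of probabilities that outnumber the parameters able to reach them.

Our results count constraints and do not list generators of $\ker(\Psi_k)$. We have not optimized the polynomial factors. The factor $\kappa$ is exponential when there are many inner variables with few values. Theorem 2 removes it from the upper bound in general, and gives a two-sided count for binary variables under all interventions. A two-sided count with a polynomial factor in the remaining cases is open.

## Appendix: Proof of Lemma 4

Fix a table $\alpha$ and a packing $Z$ at $\alpha$. Let $\rho_\alpha$ be the generic rank, for the sizes $C_0k$, of the gradients of the $f_e$, $e\in Z$, with respect to $a_\alpha$. We will show that

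$$\rho_\alpha\ge|Z|/12.\tag{11}$$

This implies the lemma. Taking $Z$ maximal in $E$ gives $\rho_\alpha\ge\tau_k(E,\alpha)/36$ by Lemma 3. A term contains at most one table of each of the $n+m$ variables. So the Jacobian columns of the tables of one variable form a block-diagonal matrix, and their ranks add. Some variable accounts for at least a fraction $1/(n+m)$ of $\tau_k(E)$.

**Random tables.** Choose a prime $p$ with $16m^2\le p\le32m^2$. Let $K_j$ be the least power of $p$ with $K_j\ge m^2pk_j$. Then $K_j\le C_0k_j$, so it suffices to work with the sizes $K$. Identify the states of $U_j$ with a coordinate space $\Omega_j$ over $\mathbb F_p$, and write $\Omega_W=\bigoplus_{j\in W}\Omega_j$. Vectors and matrices are extended by zeros when necessary. $M[W]$ denotes the principal submatrix of $M$ on $\Omega_W$.

For every table $\beta\ne\alpha$, choose a symmetric matrix $M_\beta$ and a vector $h_\beta$ on $\Omega_{U(\beta)}$, all independent and uniform. With $\omega$ a primitive complex $p$th root of unity, put

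$$a_\beta(u)=\omega^{\frac12u^\top M_\beta u+h_\beta^\top u}.$$

For $e\in Z$, let $M_e$ and $h_e$ be the sums of the $M_\beta$ and $h_\beta$ over $\beta\in e\setminus\{\alpha\}$. Let $\theta_e(u)=\frac12u^\top M_eu+h_e^\top u$, so that

$$\theta_e(u+\phi)-\theta_e(u)=u^\top M_e\phi+\theta_e(\phi).\tag{12}$$

Write $A=U(\alpha)$ and $W_e=U(e)\setminus A$. The gradient of $f_e$ with respect to $a_\alpha$ is a positive multiple of the vector

$$g_e(x)=K(U(e))^{-1/2}\sum_{w\in\Omega_{W_e}}\omega^{\theta_e(x+w)},\qquad x\in\Omega_A.$$

**Kernels are small.** For $R\subseteq W_e$ and $s\ge1$, we claim that

$$\Pr\big[\dim\ker M_e[R]\ge s\big]\le3(m/p)^s.\tag{13}$$

Each diagonal block of $M_e[R]$ is a uniform symmetric matrix, independent of all other blocks. Add the variables of $R$ one at a time. A step extends a matrix $M$ to

$$\begin{pmatrix}M&H\\H^\top&\Sigma\end{pmatrix},$$

where $\Sigma$ is the new diagonal block. Let $\Omega'=\{x:Hx\in\operatorname{im}M\}$, and choose a linear map $y$ on $\Omega'$ with $My(x)=-Hx$.

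If $(y_0,x)$ is in the kernel of the extended matrix, then $x\in\Omega'$ and $My_0=My(x)$. The second block row then shows that $x$ lies in the radical of the symmetric form

$$(x',x)\mapsto x'^\top\Sigma x-y(x')^\top My(x)$$

on $\Omega'$. If $x=0$, then $y_0\in\ker M$. So the dimension of the kernel grows by at most the dimension $\xi$ of this radical.

Given $M$ and $H$, the form is uniform. Each nonzero $x\in\Omega'$ lies in its radical with probability $1/|\Omega'|$, so $\mathbb E[p^\xi-1]\le1$. Since $(p/m)^\xi-1\le(p^\xi-1)/m$, the conditional expectation of $(p/m)^\xi$ is at most $1+1/m$. There are at most $m$ steps, and therefore

$$\mathbb E\big[(p/m)^{\dim\ker M_e[R]}\big]\le3.$$

Markov's inequality gives (13).

**Good terms.** For a set $F$ of hidden variables, put $R_F=U(e)\setminus U(e[\alpha,F])$. This is a subset of $W_e$. Call $e$ *good* if $M_e[W_e]$ is nonsingular and $\dim\ker M_e[R_F]\le|F|$ for every $F$. Goodness does not depend on the vectors $h_\beta$. By (13), it fails with probability at most

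$$\frac{3m}p+\sum_F3\Big(\frac mp\Big)^{|F|+1}=\frac{3m}p\Big(1+\big(1+\tfrac mp\big)^m\Big)<\frac12.$$

If $e$ is good, then $\|g_e\|=1$. Indeed, expand $|g_e(x)|^2$ by (12) with $\phi\in\Omega_{W_e}$. The sum over $w$ vanishes unless $M_e[W_e]\phi=0$, that is, unless $\phi=0$. So $|g_e(x)|^2=1/K(A)$.

**Inner products.** For $e,e'\in Z$, equation (12) gives

$$|\langle g_e,g_{e'}\rangle|^2=\frac1{K(U(e))K(U(e'))}\sum_{\phi,\phi'}\ \sum_{x,w,w'}\omega^{(x+w)^\top M_e\phi-(x+w')^\top M_{e'}\phi'+\theta_e(\phi)-\theta_{e'}(\phi')}.$$

Here $\phi\in\Omega_{U(e)}$ and $\phi'\in\Omega_{U(e')}$ agree on $A$, and $(x,w,w')$ ranges over $\Omega_A\times\Omega_{W_e}\times\Omega_{W_{e'}}$. The sum over $w$ is zero unless

$$(M_e\phi)_{W_e}=0.\tag{14}$$

Averaging over the $h_\beta$ removes the pair $(\phi,\phi')$ unless all of the following hold:

- $\phi=\phi'$ on $U(e\cap e')$;
- $\phi=0$ on $U(e\setminus e')$;
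- $\phi'=0$ on $U(e'\setminus e)$.

Under these conditions both vectors vanish outside $U(e\cap e')$. So $\phi=\phi'$, and $\phi$ vanishes on $U(e\triangle e')$. The inner sum has $K(A)K(W_e)K(W_{e'})$ summands of modulus one. Therefore

$$\mathbb E_h|\langle g_e,g_{e'}\rangle|^2\le\frac{\#\{\phi\in\Omega_{U(e)}:\text{(14) holds and }\phi=0\text{ on }U(e\triangle e')\}}{K(A)}.\tag{15}$$

**Each solution determines a cut.** For $\phi\in\Omega_{U(e)}$, let $O=\{j:\phi_j=0\}$, $B=e[\alpha,O]$ and $F=O\cap U(B)$. Call $F$ the *type* of $\phi$. The variables in $U(B)\setminus F$ lie outside $O$, so $e[\alpha,F]=B$.

Suppose that $\phi$ is counted in (15). Then no variable of $U(B)\setminus F$ occurs in a table of $e\triangle e'$. The search from $\alpha$ that avoids $F$ thus visits the same tables in $e'$ as in $e$, and

$$e'[\alpha,F]=e[\alpha,F].\tag{16}$$

Let $n_F$ be the number of solutions of (14) of type $F$. We claim that

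$$\mathbb E\big[\mathbf 1_{e\text{ good}}\;n_F\big]\le p^{|F|}K(A)/K(F).\tag{17}$$

Put $B=e[\alpha,F]$. We may assume $F\subseteq U(B)$, since otherwise $n_F=0$. Tables in $B$ do not involve $R_F$, and tables in $e\setminus B$ involve only $F\cup R_F$. Condition on the matrices of the tables outside $B$. They determine $M_e[R_F]$, and we may assume that its kernel has at most $p^{|F|}$ elements, since otherwise $e$ is not good.

A solution of type $F$ is zero on $F$ and nonzero at every variable of $U(B)\setminus F$. By the rows of (14) in $R_F$, its restriction to $R_F$ lies in $\ker M_e[R_F]$. This leaves at most $p^{|F|}K(U(B))/K(F)$ candidates.

Fix a candidate $\phi$. It is nonzero on the scope of each $\beta\in B\setminus\{\alpha\}$, since $\beta$ was reached through a variable outside $F$. A uniform symmetric matrix maps a nonzero vector to a uniform vector. So the vectors $M_\beta\phi$ are independent and uniform on the spaces $\Omega_{U(\beta)}$. These scopes cover $U(B)\setminus A$. The rows of (14) in $U(B)\setminus A$ therefore hold with probability $K(A)/K(U(B))$. Multiplying by the number of candidates proves (17).

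**The rank.** Since $Z$ is a packing, at most $m^{|F|}k(F)$ terms $e'\in Z$ satisfy (16). Combining this with (15) and (17), we obtain for every $e\in Z$

$$\mathbb E\Big[\mathbf 1_{e\text{ good}}\sum_{e'\in Z}|\langle g_e,g_{e'}\rangle|^2\Big]\le\sum_F\frac{(mp)^{|F|}k(F)}{K(F)}\le\sum_Fm^{-|F|}\le3.$$

Let $\Theta$ be the Gram matrix of the vectors $g_e$ of the good terms. We have shown that $\mathbb E\operatorname{tr}\Theta\ge|Z|/2$ and $\mathbb E\operatorname{tr}(\Theta^2)\le3|Z|$. The rank of $\Theta$ is always at most $\rho_\alpha$, so the Cauchy–Schwarz inequality gives $(\operatorname{tr}\Theta)^2\le\rho_\alpha\operatorname{tr}(\Theta^2)$. Taking expectations yields

$$|Z|^2/4\le3\rho_\alpha|Z|,$$

which is (11). ∎
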